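# The cost of reversing quantum trajectories is exponential in the information gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bompais, Guţă and Garrahan showed that feedback can reverse a quantum diffusion in law. We determine how much access to the target state any such reversal requires, for $n$ identical, independently monitored finite-dimensional systems in an unknown joint pure state. In the worst case, reversal over a time $T$ takes $e^{nI(T)+o(n)}$ copies of the state, or $e^{nI(T)/2+o(n)}$ calls to a black-box preparation unitary, where $I(T)$ is the maximal information gain of the single-site measurement. The lower bounds allow arbitrary quantum memory and control, and hold for every fixed nonzero path fidelity. When the monitoring purifies, the copy exponent tends to that of full tomography as $T\to\infty$. For Pauli monitoring we also construct known, efficiently preparable targets for which an efficient reversal with path fidelity $0.9$ would find collisions in hash functions.

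---

***Introduction.*** Diffusion models generate data by running a noising process backwards [1,2]. Bompais, Guţă and Garrahan [3] carried this construction over to continuously monitored quantum systems. Their denoising process has the law of the whole forward trajectory read in reverse, which is more than having the right marginals. It is driven by a Hamiltonian that depends on the target. When the data states are unknown, they propose to estimate each one from repeated copies.

That estimation is expensive for many-body states, and one may hope to avoid it. A controller could keep the copies in a quantum memory, process them coherently, and tolerate some error. Classically one sample would suffice, since a forward path can be stored and replayed.

Earlier works address neighbouring questions. A weak measurement of an unknown state can be undone probabilistically [4]. Measurement-based denoising is studied in [5], and [6] gives record-conditioned reverse equations for unknown states, whose drift is non-unitary when the measurement is informative. Obstructions to reversing Gaussian channels appear in [7]. Closest to our work, Du *et al.* [8] consider a projective measurement of $n_B$ qubits. They show that producing two copies of a post-measurement state, together with its outcome, takes $2^{\Omega(n_B)}$ copies at small constant error. They also prove cryptographic hardness when the circuit is known. These bounds do not cover denoising, because a denoiser never has to output two copies of anything, nor to say which record it is reversing.

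Here we find the exact exponential cost of reversal in law for independent single-site monitoring. The exponent is Groenewold's information gain [9], which is also the rate of measurement compression [10]. The upper bound adapts standard tools of quantum Shannon theory. Our main contribution is the matching strong converse.

***Forward dynamics and information gain.*** Fix a Hamiltonian $H$ and coupling operators $L_1,\dots,L_M$ on $\mathbb C^q$. We apply this noise independently to $n$ sites, of total dimension $d=q^n$. Writing $\psi$ both for a unit vector and for its projector, the forward process is

$$
d\psi_t=\sum_{i=1}^n\mathcal L^{(i)}(\psi_t)\,dt+\sum_{i,m}\mathcal K^{(i)}_m(\psi_t)\,dW^{i,m}_t,\qquad \psi_0=\psi. \tag{1}
$$

Here $\mathcal L$ is the Lindblad generator, the superscript indicates the site, and

$$
\mathcal K_m(\rho)=L_m\rho+\rho L_m^\dagger-\operatorname{tr}[(L_m+L_m^\dagger)\rho]\,\rho .
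$$

The target ensemble is the simplest one: a single, possibly entangled, state $\psi$.

Let $\rho_t$ solve the single-site equation from a possibly mixed state $\rho$, and let $S$ be the von Neumann entropy in nats. The maximal information gain is

$$
I(T)=\max_\rho\,\big[S(\rho)-\mathbb E\,S(\rho_T)\big]. \tag{2}
$$

***Cost of the reverse-time dynamics.*** A *denoiser* has an $n$-site register and a quantum memory of any size. It may apply arbitrary instruments, before and during $[0,T]$, and publish any of their outcomes. It chooses its own initial state, but may not discard runs. Let $\tilde\rho_t$ be the state of the register given $\psi$ and the outcomes published up to time $t$, with right-continuous paths. The *path fidelity* is

$$
F(\psi)=\sup\;\mathbb E\Big[\inf_{0\le t\le T}\langle\psi_{T-t}|\tilde\rho_t|\psi_{T-t}\rangle\Big], \tag{3}
$$

where the supremum is over couplings of the forward record with the published outcomes. Reversal in law, as in [3], gives $F=1$.

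We consider two kinds of access to $\psi$. The denoiser either receives $R$ copies, or makes $Q$ controlled calls to

$$
O_\psi=1-2|\chi\rangle\langle\chi|,\qquad |\chi\rangle=\big(|\bot\rangle-|\psi\rangle\big)/\sqrt2 .
$$

This unitary exchanges $\psi$ with an additional blank level $\bot$. Let $R_n(T,f)$ and $Q_n(T,f)$ be the least positive $R$ and $Q$ for which some denoiser has $F(\psi)\ge f$ for all $\psi$.

**Theorem 1.** *For every single-site model, every $T>0$ and every $f\in(0,1)$,*

$$
\lim_{n\to\infty}\frac{\log R_n(T,f)}{n}=I(T),\qquad 
\lim_{n\to\infty}\frac{\log Q_n(T,f)}{n}=\frac{I(T)}2 . \tag{4}
$$

*Moreover, let $0<\varepsilon<I(T)$ and let $\rho$ attain (2). Draw $\psi\propto(\rho^{1/2})^{\otimes n}g$, with $g$ a standard complex Gaussian vector. Then the mean of $F(\psi)$ tends to zero for any denoisers with $R\le e^{n(I(T)-\varepsilon)}$, or with $Q\le e^{n(I(T)/2-\varepsilon)}$.*

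The proofs are in the Supplementary Material. For comparison, the forward trajectory costs one copy, and any $J$ one-time marginals can be shown in reverse order with $J$ copies. The exponential cost is due to the joint law in the reverse direction.

The lower bound is an entropy argument. Over a short time window, the trajectory depends essentially on the component of $\psi$ in a subspace of weight about $e^{-nI(T)}$. Below the threshold, the denoiser holds only $O(n\log^2n)$ nats about this component, whichever record it selects. Each step backwards exposes a fresh part of the component, and so uses up a number of nats proportional to $n$. The window contains $n^{1/4}$ such steps, which exceeds the budget.

***Consequences for training.*** The training in [3] measures the copies and then controls the register classically. Its output is therefore a measure-and-prepare estimate, whose fidelity averaged over Haar-random $\psi$ is at most $(R+1)/(R+d)$ [11]. It needs $\Omega(q^n)$ copies. Theorem 1 shows that coherent processing lowers the exponent from $\log q$ to $I(T)<\log q$, and no further.

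This gain disappears in the regime used to initialise the denoiser in [3]. If the single-site trajectories purify [12], then $\rho=1/q$ in (2) gives $I(T)\to\log q$. A denoiser for one duration also serves for every shorter one. Hence, under purification,

$$
R_n(T_n,f)\ge d^{\,1-o(1)}\qquad\text{whenever }T_n\to\infty .
$$

***Known targets.*** Giving the denoiser the preparation circuit leaves a computational obstacle. Take the Pauli monitoring of [3], with $H=0$ and $L_{1,2,3}=\sigma_{x,y,z}$. For a function $h:\{0,1\}^{2m}\to\{0,1\}^m$ with a polynomial-size circuit, the state

$$
|\Psi_h\rangle=2^{-m}\sum_x|x\rangle^{\otimes m^2}|h(x)\rangle^{\otimes m^5} \tag{5}
$$

also has a polynomial-size circuit. Call a denoiser *efficient* if it is a polynomial-time quantum algorithm, given the circuit of $h$, whose steps are marked with denoising times.

**Theorem 2.** *Fix $T>0$ and Pauli monitoring. For large $m$, an efficient denoiser with $F(\Psi_h)\ge0.9$ yields a polynomial-time quantum algorithm that finds $x\ne x'$ with $h(x)=h(x')$ with probability at least $1/5$.*

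So no efficient denoiser works for all these targets if quantum collision-resistant hash functions exist. The reduction adapts Aaronson's observation that two looks at a superposition of preimages reveal a collision [13]. In the classical analogue, with Brownian noise and one known data point, the reverse process is just a Brownian bridge.

***Example.*** For Pauli monitoring the maximum in (2) is attained at $\rho=1/2$, so the hard targets in Theorem 1 are Haar random. The exponent is

$$
I(T)=\mathbb E\,[\,r\tanh r-\log\cosh r\,],\qquad r=2\,|B_T+4Te|, \tag{6}
$$

where $B$ is three-dimensional Brownian motion and $e$ is a unit vector. In particular $I(T)\sim6T$ as $T\to0$, and $\log2-I(T)\sim\frac12e^{-8T}$ as $T\to\infty$.

***Outlook.*** For independent monitoring, the entropy that the measurement can remove sets the exponential cost of replaying its trajectories backwards. Our bounds concern the path law and worst-case targets. They do not rule out efficient schemes that match only marginals, or that exploit structure in the data. The corresponding exponent for interacting noise remains open.

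---

## Supplementary Material

## S1. Linear form of the forward evolution

We write $\|\cdot\|$ for the vector and operator norms, and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. Spectral projectors are denoted $\mathbf 1\{\cdot\}$. Constants do not depend on $n$ or on the denoiser, and $n$ is taken large.

We use the standard linear representation [14]. Under Wiener measure $\mathbb P_0$ for the record $Y$, let

$$
dv_t=\Big(-iH-\tfrac12\sum_mL_m^\dagger L_m\Big)v_t\,dt+\sum_mL_mv_t\,dY^m_t,\qquad v_0=1 .
$$

The matrix $v_t$ is invertible, and $v_t^\dagger v_t$ is a martingale of mean $1$. For an input $\rho$, the record has law $d\mathbb P_\rho=\operatorname{tr}(v_T\rho v_T^\dagger)\,d\mathbb P_0$, and $\rho_t\propto v_t\rho v_t^\dagger$. On $n$ sites the same statements hold with $V_t=\bigotimes_iv_t^{(i)}$.

Define

$$
u_t=\frac{v_t\rho^{1/2}}{\|v_t\rho^{1/2}\|_2},\qquad \sigma_t=u_t^\dagger u_t,\qquad s_\rho(t)=\mathbb E_\rho S(\rho_t).
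$$

The state $\sigma_t$ has the spectrum of $\rho_t=u_tu_t^\dagger$. Under $\mathbb P_\rho$ it is a bounded continuous martingale started at $\rho$. Hence $s_\rho$ is continuous and non-increasing. It is positive when $\rho$ is mixed, because the rank is conserved. From now on $I=I(T)$.

## S2. Proof of the upper bounds

Fix $\gamma>0$. We use the de Finetti state $\zeta=\int\rho^{\otimes n}d\rho$, with $d\rho$ the Hilbert–Schmidt measure, as in universal coding and measurement compression [10,15]. Every permutation-invariant state is at most $\kappa\zeta$, where $\kappa=(n+1)^{q^2}$ [15]. By Schur–Weyl duality, $\zeta=\sum_b\zeta_b\Pi_b$ with at most $\kappa$ orthogonal projectors $\Pi_b$. These commute with permutations and with every $\rho^{\otimes n}$.

*Step 1. Truncation of the propagator.* Fix $t\le T$ and write $V=V_t$. Set

$$
p=\operatorname{tr}V\zeta V^\dagger,\qquad \lambda=e^{n(I+3\gamma)}p,\qquad J_b=\mathbf 1\{V\zeta V^\dagger>\lambda\zeta_b\},\qquad \tilde V=\sum_b(1-J_b)V\Pi_b .
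$$

Since $\zeta_bV\Pi_bV^\dagger\le V\zeta V^\dagger$, each summand has squared norm at most $\lambda$. Thus $\|\tilde V\|^2\le\kappa\lambda$.

*Step 2. The error is uniformly small.* The operator $\Omega=\mathbb E_0[(V-\tilde V)^\dagger(V-\tilde V)]$ commutes with permutations, so its norm is attained on a permutation-invariant state. Therefore

$$
\|\Omega\|\le\kappa\operatorname{tr}\Omega\zeta=\kappa\int d\rho\,\sum_b\mathbb E_0\operatorname{tr}\big(J_bV\Pi_b\rho^{\otimes n}V^\dagger\big). \tag{S1}
$$

If $Z$ is minus the logarithm of an eigenvalue sampled from a single-site state, then $Z\ge0$ and $\mathbb Ee^{Z/2}\le\sqrt q$. Chernoff bounds for sums of such variables are therefore uniform in $\rho$ and $t$. Fix $\rho$ and $b$, and consider two cases.

- If $\zeta_b<e^{-n(S(\rho)+\gamma)}$, the term in (S1) is at most $\operatorname{tr}\Pi_b\rho^{\otimes n}$. The eigenvalues of $\rho^{\otimes n}$ in this block are at most $\kappa e^{-n(S(\rho)+\gamma)}$, so their total weight is exponentially small.
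- Otherwise $\operatorname{rank}J_b\le p/(\lambda\zeta_b)\le e^{n(s_\rho(t)-2\gamma)}$, because $I\ge S(\rho)-s_\rho(t)$. The term is at most $\mathbb E_\rho\operatorname{tr}(J_b\bigotimes_i\rho_t^{(i)})$. Eigenvalues of this product state below $e^{-n(s_\rho(t)-\gamma)}$ contribute at most $e^{-\gamma n}$. The remaining ones have exponentially small mean weight.

Hence $\|\Omega\|\le e^{-cn}$ for some $c>0$. Under the law of the record for any input $\psi$, it follows that

$$
\mathbb E\,\frac{\|(V-\tilde V)\psi\|^2}{\|V\psi\|^2}\le e^{-cn}.
$$

Also, $\mathbb E_0p=1$ gives $\mathbb P(\|V\psi\|^2<e^{-\gamma n}p)\le e^{-\gamma n}$.

Outside an exponentially unlikely set of records, the Kraus operator $\tilde V/\sqrt{\kappa\lambda}$ therefore succeeds on a fresh copy with probability at least

$$
p_*=e^{-n(I+4\gamma)}/(4\kappa),
$$

and its output is exponentially close to $\psi_t$.

*Step 3. The denoiser.* Divide $[0,T]$ into $n^3$ equal intervals. The drift of (1) has norm $O(n)$, and its quadratic variation grows at rate $O(n)$. By the Burkholder–Davis–Gundy inequality, the oscillation of $\psi_t$ over one interval has fourth moment $O(n^{-4})$. The largest oscillation thus tends to zero in probability, uniformly in $\psi$.

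Monitor one copy and publish its record. For each grid time, try the Kraus operator on $\lceil n/p_*\rceil$ fresh copies, and store a successful output. Then swap the stored states into the register in reverse order. This gives $\inf_\psi F(\psi)\to1$ with at most $e^{n(I+5\gamma)}$ copies.

With $O_\psi$ available, amplitude amplification [16] gives the same heralded output with constant probability from $O(p_*^{-1/2})$ calls. Repeating it $n$ times per grid point uses at most $e^{n(I/2+3\gamma)}$ calls in total.

Since $\gamma$ is arbitrary, both upper bounds in (4) follow. This also settles the case $I=0$.

## S3. Proof of the lower bounds

### S3.1. Target, times and labels

Assume $I>0$ and put $\gamma=\varepsilon/4$. Let $\rho$ attain (2); it is necessarily mixed. Set

$$
\varrho=\rho^{\otimes n},\qquad \psi(g)=\varrho^{1/2}g/\|\varrho^{1/2}g\| .
$$

The denoiser receives $R\le e^{n(I-4\gamma)}$ copies of a vector $\xi(g)$, which is either $\psi(g)$ or the corresponding $\chi$. The second case will give the bound on calls.

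We use the Hanson–Wright inequality [17] in the form

$$
\mathbb P\big(|\langle g,Ag\rangle-\operatorname{tr}A|>x\|A\|_2\big)\le Ce^{-x/C}, \tag{S2}
$$

valid for every matrix $A$, with $C$ universal. We call a probability *negligible* if it is at most $\exp(-e^{cn})$ for some $c>0$. Such a bound survives multiplication by $e^{\mathrm{poly}(n)}$.

*Times.* Let $s_0=s_\rho(T)>0$, and let $t_0>0$ be the first time at which $s_\rho=s_0$. For a site operator with $\|u\|_2=1$, define

$$
\ell(u)=-\log\big[e^{-\gamma/4}u^\dagger u+(1-e^{-\gamma/4})/q\big].
$$

This matrix function is bounded, Lipschitz and independent of the phase of $u$, and $\operatorname{tr}e^{-\ell(u)}=1$. It satisfies $\mathbb E_\rho\operatorname{tr}[\sigma_{t_0}\ell(u_{t_0})]\le s_0+\gamma/4$. By continuity there is $w\in(0,t_0)$ with

$$
\mathbb E_\rho\operatorname{tr}[\sigma_t\,\ell(u_{t_0})]\le s_0+\gamma/2\qquad(t_0-w\le t\le t_0). \tag{S3}
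$$

Put $K=\lceil n^{1/4}\rceil$ and $\eta=(s_\rho(t_0-w)-s_0)/(3K)>0$. Choose $t_0>t_1>\dots>t_K\ge t_0-w$ such that

$$
s_j:=s_\rho(t_j)=s_0+3j\eta .
$$

*Stage $j$* is the denoising time $T-t_j$. We write $\tilde\rho_j$ for the register state at that stage.

*Labels.* By continuity and conservation of rank, there is $c_0>0$ with $\mathbb E_\rho\log\|u_t\|\le-2c_0$ on $[0,T]$. In particular $\|\varrho^{1/2}\|\le e^{-2c_0n}$. Fix an $n^{-2}$-net of polynomial size in the sphere $\|u\|_2=1$.

A *label* is a product $U=\bigotimes_iU^{(i)}$ of net points with $\|U\|\le e^{-c_0n}$. There are $e^{O(n\log n)}$ labels. Define

$$
\begin{aligned}
\Pi&=\mathbf 1\{\varrho\le e^{-n(S(\rho)-\gamma)}\},\\
\Gamma(U)&=\mathbf 1\Big\{\sum_i\ell(U^{(i)})\le n(s_0+\gamma)\Big\},\\
E_j(U)&=\mathbf 1\{e^{-n(s_j+\eta)}\le U^\dagger U\le e^{-n(s_j-\eta)}\},
\end{aligned}
$$

where $\ell(U^{(i)})$ acts on site $i$. Let $P(U)$ project onto the range of $\Pi\,\Gamma(U)$. Then $P(U)\le\Pi$ and $\operatorname{rank}P(U)\le e^{n(s_0+\gamma)}$. Consequently

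$$
\operatorname{tr}\varrho P(U)\le e^{-n(I-2\gamma)},\qquad \operatorname{rank}E_j(U)\le e^{n(s_j+\eta)},\qquad \|UE_j(U)\|^2\le e^{-n(s_j-\eta)}. \tag{S4}
$$

*Reduction of the denoiser.* We bound (3) with the infimum restricted to the $K+1$ stages. We may assume that the published outcomes take finitely many values. Indeed, the denoiser can keep its outcomes in memory and publish finite partitions of them. By martingale convergence, fine enough partitions change each $\tilde\rho_j$ by at most $1/n$ in mean trace norm.

We also keep all Stinespring environments in the memory. The outcome string $o$ up to stage $j$ then has a single Kraus operator $A_o$. Given $g$ and $o$, register and memory are in the pure state $a_j$ with vector proportional to $A_o\,\xi(g)^{\otimes R}$.

*The observer.* For the analysis we introduce an observer who knows $g$ and does not act on the denoiser. At stage $j$ it selects a label $U_j$, using $g$, the outcomes so far, its earlier labels and private randomness.

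Set $P_1=P(U_0)$. For $j\ge1$, let $P_{j+1}$ project onto $\operatorname{ran}P_j\cap\ker E_j(U_j)$, and define

$$
y_j=U_jE_j(U_j)P_j\,g,\qquad \Theta_j=\frac{|y_j\rangle\langle y_j|}{\max(1,\|y_j\|^2)},\qquad \alpha_j=\mathbb E\operatorname{tr}(\Theta_j\tilde\rho_j).
$$

We show that $\sum_j\alpha_j$ is small for every observer, and that a successful denoiser makes it large for some observer.

### S3.2. The entropy budget

**Lemma 1.** *For every denoiser as above and every observer, $\sum_{j=1}^K\alpha_j=O(\log^2n)$.*

*Proof.* For $j\ge1$, let $\mathcal G_j$ be generated by the outcomes and labels up to stage $j$, together with $(1-P_j)g$. For $j\ge0$, define $\mathcal G_j^+$ in the same way with $(1-P_{j+1})g$. Then

$$
\mathcal G_0^+\subset\mathcal G_1\subset\mathcal G_1^+\subset\mathcal G_2\subset\cdots .
$$

Put $\omega_j=\mathbb E[a_j|\mathcal G_j]$ and $\omega_j^+=\mathbb E[a_j|\mathcal G_j^+]$. Both are supported on the range of $A_o$, which has dimension at most $(d+1)^R$.

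*Step 1. The input lies close to a small subspace.* Fix a label $U$ and put $z=(1-P(U))g$. By (S2) and (S4), except with negligible probability,

$$
\|\varrho^{1/2}(g-z)\|^2\le e^{-n(I-3\gamma)},\qquad \|\varrho^{1/2}g\|^2\ge\tfrac12 .
$$

On this event $\|\xi(g)-\xi(z)\|^2\le8e^{-n(I-3\gamma)}$.

Let $k=\lceil\log^2n\rceil$. Let $\Lambda_U$ project onto the symmetric $R$-fold tensors with fewer than $k$ factors orthogonal to $\xi(z)$. It depends only on $U$ and $z$, and has rank at most $d^k$. In $\xi(g)^{\otimes R}$, the number of orthogonal factors is binomial with mean at most $8e^{-\gamma n}$. It reaches $k$ with probability at most $(8e^{-\gamma n})^k$. Summing over labels gives

$$
\delta:=\sum_U\mathbb E\,\big\|(1-\Lambda_U)\,\xi(g)^{\otimes R}\big\|^2\le e^{-\gamma nk/2}. \tag{S5}
$$

*Step 2. The initial entropy.* At stage $0$, let $\Lambda'$ project onto the range of $A_o\Lambda_{U_0}$. It is $\mathcal G_0^+$-measurable and has rank at most $d^k$. Moreover,

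$$
\mathbb E\operatorname{tr}[(1-\Lambda')\omega_0^+]\le\sum_U\sum_o\mathbb E\,\big\|A_o(1-\Lambda_U)\,\xi(g)^{\otimes R}\big\|^2=\delta .
$$

Pinching by $\Lambda'$ cannot decrease entropy. Therefore

$$
\mathbb E\,S(\omega_0^+)\le\log2+k\log d+\delta R\log(d+1)=O(n\log^2n). \tag{S6}
$$

*Step 3. The denoiser cannot increase it.* Condition on $\mathcal G_{j-1}^+$. The next instrument acts on $\omega_{j-1}^+$ with one Kraus operator per outcome. Such an instrument does not increase mean entropy, by the Groenewold–Lindblad–Ozawa inequality [9]. Conditioning further on $U_j$ does not increase it either, by concavity. Hence

$$
\mathbb E\,S(\omega_j)\le\mathbb E\,S(\omega_{j-1}^+). \tag{S7}
$$

*Step 4. The test cannot be anticipated.* Regard $\Theta_j$ as acting trivially on the memory, and let $\beta_j=\mathbb E\operatorname{tr}(\Theta_j\omega_j)$. We claim that

$$
\beta_j\le2e^{-ns_0/2}. \tag{S8}
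$$

Let $\bar\omega_j$ be the register marginal of $\omega_j$. Fix a state-valued version of it, as a function of $o$, the labels and $(1-P_j)g$. Let $\mathcal B$ be the event $\langle y_j|\bar\omega_j|y_j\rangle>e^{-ns_0/2}$. The probability of $o$ given $g$ satisfies

$$
\|A_o\xi^{\otimes R}\|^2\le2\|A_o(1-\Lambda_{U_0})\xi^{\otimes R}\|^2+2\operatorname{tr}(A_o\Lambda_{U_0}A_o^\dagger).
$$

Multiply this by the conditional probability of the labels. In the first term, sum out $U_1,\dots,U_j$. Bounding the remaining label probabilities by one, we obtain

$$
\mathbb P(\mathcal B)\le2\delta+2\sum_{U_0,\dots,U_j}\sum_o\mathbb E_g\big[\operatorname{tr}(A_o\Lambda_{U_0}A_o^\dagger)\,\mathbf 1_{\mathcal B}\big].
$$

In each summand the labels and $o$ are fixed, and $g$ is standard Gaussian. Conditioning on $(1-P_j)g$ fixes both $\Lambda_{U_0}$ and $\bar\omega_j$. Then $\langle y_j|\bar\omega_j|y_j\rangle$ is a positive quadratic form in the independent vector $P_jg$. By (S4), its trace is at most $e^{-ns_0}$. By (S2), $\mathcal B$ has negligible conditional probability.

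Finally, $\sum_o\operatorname{tr}(A_o\Lambda_{U_0}A_o^\dagger)\le d^k$, and there are $e^{O(Kn\log n)}$ label sequences. The double sum is thus negligible, and (S8) follows from (S5).

*Step 5. Each test uses up entropy.* Since $E_j(U_j)P_{j+1}=0$, we have $y_j=U_jE_j(U_j)(P_j-P_{j+1})g$. Thus $\Theta_j$ is $\mathcal G_j^+$-measurable, and $\alpha_j=\mathbb E\operatorname{tr}(\Theta_j\omega_j^+)$. Data processing and joint convexity of the relative entropy $D$ give

$$
\mathbb E\,S(\omega_j)-\mathbb E\,S(\omega_j^+)=\mathbb E\,D(\omega_j^+\|\omega_j)\ge\alpha_j\log\frac1{\beta_j}-\log2 .
$$

Summing over $j$ and using (S6)–(S8),

$$
\Big(\frac{ns_0}2-\log2\Big)\sum_{j=1}^K\alpha_j\le O(n\log^2n)+K\log2 .\qquad\square
$$

### S3.3. A successful denoiser passes the tests

**Lemma 2.** *Fix $f>0$. Suppose that there are couplings, measurable in $g$, with*

$$
\mathbb E\min_{0\le j\le K}\langle\psi_{t_j}|\tilde\rho_j|\psi_{t_j}\rangle\ge2f .
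$$

*Then some observer has $\alpha_j\ge f^3/4-o(1)$, uniformly in $1\le j\le K$.*

*Proof.* The event $\mathcal S$ on which this minimum is at least $f$ has probability at least $f$. Let $X_j=\bigotimes_iu_{t_j}^{(i)}$, so that $\psi_{t_j}\propto X_jg$. Round each factor to the net to obtain $\hat X_j$, with $\|X_j-\hat X_j\|_2\le1/n$. The observer is not given these operators.

*Step 1. Typical records.* Consider the joint law of $g$ and the forward record on $[0,t_0]$. Relative to the product of the Gaussian law and $\mathbb P_\rho^{\otimes n}$, it has density

$$
\|X_0g\|^2/\|\varrho^{1/2}g\|^2 .
$$

Under the product law, $\|X_0\|\le e^{-c_0n}$ with probability tending to one. By (S2), the density then tends to one in probability. So the total variation distance between the two laws tends to zero, and we may check the following facts under the product law. Each holds with probability $1-o(1)$, uniformly in $j$:

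- (a) $\hat X_j$ is a label, $\|X_jg\|=1+o(1)$, and $\|(X_j-\hat X_j)g\|=o(1)$.
- (b) $\|\hat X_j(1-E_j(\hat X_j))\|_2=o(1)$.
- (c) $\|X_j(1-\Pi)\|_2=o(1)$.
- (d) $\sum_i\operatorname{tr}[\sigma^{(i)}_{t_j}\ell(u^{(i)}_{t_0})]\le n(s_0+2\gamma/3)$.

Facts (a) and (d) follow from Chebyshev's inequality, (S2) and (S3).

For (b), sample an eigenvalue of the product state $\hat X_j^\dagger\hat X_j$. Given the record, minus its logarithm has variance $O(n)$ and mean $\sum_iS(\sigma_{t_j}^{(i)})+o(1)$. This sum in turn has mean $ns_j$ and variance $O(n)$. Both fluctuations are much smaller than $n\eta$, which is of order $n^{3/4}$.

For (c), the martingale property gives $\mathbb E\|X_j(1-\Pi)\|_2^2=\operatorname{tr}\varrho(1-\Pi)=o(1)$.

By (S2) and a union bound, we also have, except with negligible probability,

$$
|\langle Ug,U'g\rangle-\operatorname{tr}U^\dagger U'|\le\frac1n,\qquad \|Ng\|^2\le\|N\|_2^2+\frac1n. \tag{S9}
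$$

These hold simultaneously for all labels $U,U'$, and for all $N=U_j(1-E_j(U_j)P_j)$ arising from any label sequence. Indeed, $U^\dagger U'$ and $N^\dagger N$ have Hilbert–Schmidt norm at most $4e^{-c_0n}$.

*Step 2. The first label.* Write $\phi_U=Ug/\|Ug\|$. Among the labels with $\langle\phi_U|\tilde\rho_0|\phi_U\rangle\ge f/2$, take a maximal list whose pairwise overlaps satisfy $|\langle\phi_U,\phi_{U'}\rangle|\le f/4$. If it has $J$ members, its Gram matrix has norm at most $1+Jf/4$. Hence $Jf/2\le1+Jf/4$, so $J\le4/f$. The observer chooses $U_0$ uniformly from the list, or arbitrarily if the list is empty.

On $\mathcal S$, fact (a) makes $\hat X_0$ a candidate. By maximality, some member of the list has overlap greater than $f/4$ with $\phi_{\hat X_0}$. By (S9), the event

$$
\mathcal S'=\mathcal S\cap\{|\operatorname{tr}U_0^\dagger X_0|\ge f/5\}
$$

therefore has probability at least $f^2/4-o(1)$.

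The trace factorises over sites. On $\mathcal S'$, after adjusting phases, this gives

$$
\sum_i\|U_0^{(i)}-u_{t_0}^{(i)}\|_2^2\le2\log(5/f),
\qquad\text{hence}\qquad
\sum_i\|\ell(U_0^{(i)})-\ell(u_{t_0}^{(i)})\|=O(\sqrt n).
$$

By (d) and Chebyshev's inequality in the product state $X_j^\dagger X_j$, we get $\|X_j(1-\Gamma(U_0))\|_2=o(1)$. Since $\Gamma(U_0)\Pi(1-P_1)=0$, fact (c) now yields

$$
\|X_j(1-P_1)\|_2\le\|X_j(1-\Pi)\|_2+\|X_j(1-\Gamma(U_0))\|_2=o(1). \tag{S10}
$$

*Step 3. The later labels.* At stage $j\ge1$ the observer chooses $U_j$ to maximise $\operatorname{tr}(\Theta_j\tilde\rho_j)$. It suffices to evaluate the candidate $\hat X_j$. Write $E=E_j(\hat X_j)$.

Whatever the earlier labels were, (S4) gives

$$
\operatorname{rank}(P_1-P_j)\le\sum_{1\le i<j}e^{n(s_i+\eta)}\le Ke^{n(s_j-2\eta)} .
$$

This is where the direction of time enters: the subspaces revealed earlier are exponentially smaller. Using (S4) again, $\|\hat X_jE(P_1-P_j)\|_2^2\le Ke^{-n\eta}$. Thus

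$$
\|\hat X_j(1-EP_j)\|_2\le2\|\hat X_j(1-E)\|_2+\|\hat X_j(1-P_1)\|_2+\sqrt{Ke^{-n\eta}} .
$$

By (b) and (S10), the right-hand side is $o(1)$ on $\mathcal S'$, outside an event of probability $o(1)$. By (S9) and (a), the candidate's vector $y_j$ is then within $o(1)$ of $X_jg/\|X_jg\|$. Its test has value at least $f-o(1)$. Hence $\alpha_j\ge f\,\mathbb P(\mathcal S')-o(1)$. $\square$

### S3.4. Conclusion

Suppose that the mean fidelity over the $K+1$ stages stays bounded away from zero along a subsequence. Optimal couplings can be chosen measurably in $g$ [18, Corollary 5.22]. Lemma 2 then gives $\sum_j\alpha_j=\Omega(n^{1/4})$, contradicting Lemma 1. This proves the converse for copies of $\psi$, and also for copies of $\chi$.

For calls we use the usual passage from sample bounds to query bounds. A controlled $O_\psi=e^{-i\pi|\chi\rangle\langle\chi|}$ can be simulated to diamond-norm error $\theta$ with $O(1/\theta)$ copies of $\chi$ [19].

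Let $Q\le e^{n(I/2-4\gamma)}$, and pad the denoiser so that it makes $Q$ controlled calls before each stage. Simulating all of them with total error $e^{-\gamma n}$ takes

$$
O(K^2Q^2e^{\gamma n})\le e^{n(I-4\gamma)}
$$

copies. At each stage, the joint state of the outcomes and the register changes by at most $e^{-\gamma n}$ in trace norm. Coupling the two outcome strings maximally shows that the fidelity over the stages changes by $O(Ke^{-\gamma n})$. Its mean therefore tends to zero for the original denoiser too. This completes the proof of Theorem 1. $\square$

## S4. Proof of Theorem 2

In (5), each bit of $x$ occupies a block of $m^2$ qubits, and each bit of $h(x)$ a block of $m^5$ qubits. Let $\mathsf M$ be the projective measurement of the majority values of the $x$-blocks, with a fixed rule for ties. It can be implemented efficiently. Put $\tau_1=m^{-4}$ and $\tau_2=m^{-1}$.

*Step 1. What the record determines.* After averaging over the $\sigma_x$ and $\sigma_y$ records, the diagonal of the state obeys a closed classical filtering equation. In that classical model, $x$ is uniform, the encoded bits flip independently at rate $2$, and each emits a signal $dY=\pm2\,dt+dW$.

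Let $\hat x$ be given by the signs of the summed signals of the $x$-blocks at time $\tau_2$. Define $\hat y$ in the same way from the other blocks at time $\tau_1$. In both cases the signal is of order $m$ and the Gaussian noise of order $\sqrt m$. With probability $1-o(1)$, only a vanishing fraction of each block has flipped, and $\hat x=x$, $\hat y=h(x)$.

By Markov's inequality, the full quantum record has the following properties with probability $1-o(1)$:

- $h(\hat x)=\hat y$.
- In $\psi_{\tau_2}$, the measurement $\mathsf M$ returns $\hat x$ with probability $1-o(1)$.
- In $\psi_{\tau_1}$, it returns an element of $h^{-1}(\hat y)$ with probability $1-o(1)$.

*Step 2. The earlier state is still spread out.* Monitoring on different sites commutes, so we may first monitor only the $h(x)$-blocks up to $\tau_1$. The resulting state gives equal weight to all strings in a fibre of $h$. Fibres with fewer than $2^{m/2}$ elements have mean total weight at most $2^{-m/2}$. Every string in the other fibres has weight at most $2^{-m/2}$.

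Monitoring the remaining $2m^3$ qubits for a time $\tau_1$ moves the state by $O(m^{-1/2})$ in mean. So the largest outcome probability of $\mathsf M$ in $\psi_{\tau_1}$ tends to zero in probability. With Step 1, this shows that $\psi_{\tau_1}$ is concentrated on *partners* of $\hat x$, meaning different strings with the same hash.

*Step 3. The algorithm.* Run the denoiser, and apply $\mathsf M$ to its register at times $T-\tau_2$ and $T-\tau_1$.

Let $\Phi$ be the infimum in (3), under a coupling with $\mathbb E\Phi\ge0.9-o(1)$. Let $x_*$ be the most likely outcome of $\mathsf M$ in $\tilde\rho_{T-\tau_2}$, and let $p$ be its probability. Both are functions of the outcomes published by then. By Step 1, $\mathbb Ep\ge0.9-o(1)$. Also $x_*=\hat x$ on $\{\Phi>2/3\}$, outside an event of probability $o(1)$.

If the first measurement were omitted, the second would return a partner of $x_*$ with probability at least

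$$
\mathbb E[\Phi\,\mathbf 1_{\Phi>2/3}]-o(1)\ge1-3\,\mathbb E(1-\Phi)-o(1)\ge0.7-o(1).
$$

Compare performing the first measurement with writing down $x_*$ and leaving the denoiser untouched. The purified states have overlap $p$, so the mean trace distance is at most

$$
\mathbb E\sqrt{1-p^2}\le\sqrt{2\,\mathbb E(1-p)}\le\sqrt{0.2}+o(1).
$$

The two outcomes therefore form a collision with probability at least $0.7-\sqrt{0.2}-o(1)>1/5$. $\square$

## S5. Example

The expression maximised in (2) is the quantum mutual information between the record and a purifying reference [10]. It is therefore concave in $\rho$. For Pauli monitoring it is also rotation invariant, so it is maximal at $\rho=1/2$.

The Bloch vector satisfies

$$
db=-4b\,dt+2\big(dW-b\,(b\cdot dW)\big).
$$

For $r=\operatorname{artanh}|b|$, Itô's formula gives

$$
dr=8\coth(2r)\,dt+2\,dW',\qquad r_0=0,
$$

with $W'$ a scalar Wiener process. The modulus of a three-dimensional Brownian motion started at zero, with drift of size $\mu$, has generator $\frac12\partial_x^2+\mu\coth(\mu x)\partial_x$ [20]. Thus $r/2$ is this process with $\mu=4$. Since $S(\rho_T)=\log(2\cosh r)-r\tanh r$, we obtain (6).

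As $T\to0$, we have $I(T)\sim\mathbb Er^2/2\sim6T$. For large $T$, note that $x=r/2$ has density $e^{-8T}\sinh(4x)/(4x)$ relative to the law of $|B_T|$. The product of the entropy and $\sinh(4x)/(4x)$ is bounded and tends to $1/2$ as $x\to\infty$. Dominated convergence gives $\log2-I(T)\sim\frac12e^{-8T}$.
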